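\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\mathcal{L}}

\title{Long Cheap Talk Approximately Replaces a Mediator on Many Issues, with Independent Private Information on Both Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two players cannot, in general, simulate a trusted mediator by talking. We show that they can do so approximately when they have many issues to discuss. We consider finite sender--receiver games in which both players have private types, the types are independent, and only the receiver acts. The players face $n$ independent copies of the game, and payoffs and outcomes are averaged over the copies. For every $\eps>0$ and all large $n$, each mediated equilibrium outcome is within $\eps$ of the outcome of an $\eps$-Nash equilibrium of a plain conversation with $O(\eps^{-2})$ rounds. The players have unlimited computing power and no shared device. Thus, for approximate equilibria, the value of mediation tends to $1$, and the limiting welfare of long cheap talk is the value of a linear program.

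The conversation must be long. There is a game in which no fixed number of rounds makes the error vanish, however many issues there are. In the worst case over games, $\Omega(\eps^{-1}/\log \eps^{-1})$ rounds are necessary. We also show that the result fails for exact equilibria of bounded conversations.
\end{abstract}

\section{Introduction}

A trusted mediator provides two services to a sender and a receiver. It adds noise that the sender cannot steer. If the receiver has private information, it also tailors its advice to that information without showing it to the sender. With enough players, a conversation can provide both services. With two players it generally cannot.

Arieli, Geffner and Tennenholtz~\cite{agt} measure this loss by the \emph{value of mediation}: the best equilibrium welfare with a mediator, divided by the best equilibrium welfare under long cheap talk. For an uninformed receiver, they show that a mediator helps neither player when there are two actions, and can help both when there are three. They ask for a characterization of the games in which it helps, and note that the description of long cheap talk by Aumann and Hart~\cite{ah} does not provide an algorithm.

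We answer this question for approximate equilibria in the limit of many issues. Think of an expert who advises a manager on a large portfolio of unrelated projects. On each project the expert knows the technical facts, the manager knows her own needs, and the manager decides. We assume that the two players' types are independent and that the issues are independent copies of one finite game. There is no other assumption on preferences. Every decision is made once, after the conversation, so the receiver cannot be punished for her actions.

Our first result is that, in this limit, the mediator never helps. The outcomes that can be approximately implemented with a mediator and with long cheap talk are the same, and they form an explicit polytope. Accuracy $\eps$ requires $O(\eps^{-2})$ rounds, uniformly over games with payoffs in $[0,1]$. The number of issues required depends on the game and on $\eps$, and in our construction it is enormous.

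Our second result is that many issues are no substitute for many rounds. We exhibit a game in which every conversation of a given length stays a positive distance from implementing a mediated equilibrium, uniformly in the number of issues. If the game may depend on $\eps$, almost $1/\eps$ rounds are needed. The worst-case length of the conversation is therefore polynomial in $1/\eps$.

The construction rests on the fact that the receiver's decision on an issue depends only on her belief about that issue. A player can therefore publish a short list of candidates for his entire vector of types while revealing almost nothing about any one coordinate. Such a list leaves him little room to adapt his later statements. The difficulty is that the sender's list must contain the alternatives that hide his type at the end, and he could profit by switching among them once he learns the receiver's type. We let the receiver reveal her types in small batches, and arrange that every profitable switch destroys part of the sender's influence over all later batches.

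\subsection{Related Literature}

Aumann and Hart~\cite{ah} characterized long cheap talk with one informed player, and Amitai~\cite{amitai} treated information on both sides. Both characterizations involve martingales of unbounded length. Goltsman et al.~\cite{ghps} determined when conversation matches optimal mediation in the uniform-quadratic model. General results that replace a mediator need at least three players, and often more~\cite{forges,benporath,adgh}. For two players they use computational assumptions~\cite{dhr}, additional communication devices~\cite{krishna}, or correlated signals distributed in advance~\cite{vf}. We use none of these.

Linking many decisions through quotas is due to Jackson and Sonnenschein~\cite{js}, whose designer commits to a mechanism. Chakraborty and Harbaugh~\cite{ch} showed that one message comparing several issues can be credible without commitment. Renault, Solan and Vieille~\cite{rsv} studied dynamic sender--receiver games. They identified the lies that preserve the distribution of reports as the relevant deviations, and our condition on the sender is theirs. It is a form of cyclical monotonicity~\cite{rochet}. In their model the sender observes the actions and can punish the receiver.

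The closest work without such punishments is that of Lin and Liu~\cite{ll} and Jain~\cite{jain}, in which the receiver is uninformed. There the sender may deviate to any signaling rule with the right message frequencies, so he controls the noise. Jain shows that, for i.i.d.\ states, this benchmark, convexified, describes the uniform equilibrium payoffs of repeated cheap talk without feedback. Our conversation takes control of the noise away from the sender, and it lets the advice depend on a report by the receiver.

Several ingredients come from elsewhere. The homology cover and its walls in Lemma~\ref{lem:graph} are those of Arzhantseva, Guentner and \v{S}pakula~\cite{ags}. The preceding step of that lemma is in the spirit of periodic approximations of processes on free groups~\cite{bowen}. Binding a player to a short list is reminiscent of interactive hashing~\cite{novy}. The lower bound uses the rectangle property of two-party protocols~\cite{kush} and, like Cleve's bound for coin flipping~\cite{cleve}, attacks a round in which much is revealed.

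\section{Formal Definitions}

We write $\|\cdot\|$ for total variation distance, $\law(Z\mid\cdot)$ for the conditional law of $Z$, and $[L]=\{1,\dots,L\}$.

A \emph{two-sided information transmission game} $\Gamma$ consists of finite type sets $T_s$ and $T_r$, full-support priors $p\in\Delta(T_s)$ and $q\in\Delta(T_r)$, a finite action set $A$, and utilities
$$u_s,u_r:T_s\times T_r\times A\longrightarrow[0,1].$$
The sender (he) observes $t\sim p$. The receiver (she) observes an independent $y\sim q$ and chooses the action. The information transmission games of~\cite{agt} are those with $|T_r|=1$.

\subsection{Many Issues and Communication}

In the game $\Gamma^n$ there are $n$ independent pairs $(t_i,y_i)$. Each player observes his or her $n$ types at the outset, and the receiver chooses $a_1,\dots,a_n$. The sender gets $\frac1n\sum_i u_s(t_i,y_i,a_i)$, and the receiver's payoff is defined in the same way.

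In $\Gamma^n_{CT}$ the players talk before the actions are chosen. A strategy profile specifies a finite number of rounds. In each round the players simultaneously send finite strings to each other. They have independent private sources of randomness. In $\Gamma^n_d$ they instead exchange private messages with a mediator who follows a prescribed strategy. A profile is an \emph{$\eps$-equilibrium} if no unilateral deviation raises the deviator's ex ante expected payoff by more than $\eps$.

A \emph{rule} is a map $\mu:T_s\times T_r\to\Delta(A)$. Together with the priors it defines a law of $(t,y,a)$, under which the expected utilities are $u_s(\mu)$ and $u_r(\mu)$. The distance between two rules is the total variation distance between these laws. The \emph{outcome} of a profile $\sigma$ is the rule
$$\mu_\sigma(a\mid t,y)=\frac1n\sum_{i=1}^n\Pr[a_i=a\mid t_i=t,\ y_i=y].$$

\begin{definition}
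A profile \emph{$\eps$-implements} $\mu$ if it is an $\eps$-equilibrium and its outcome is within $\eps$ of $\mu$.
\end{definition}

\subsection{Quota-Compatible Rules}

Given a rule $\mu$, let
\begin{align*}
F_s(t,t')&=\sum_{y,a}q(y)\,\mu(a\mid t',y)\,u_s(t,y,a),\\
F_r(y,y')&=\sum_a\max_{a'\in A}\sum_t p(t)\,\mu(a\mid t,y')\,u_r(t,y,a').
\end{align*}
The first is the payoff of a sender of type $t$ who reports $t'$. The second is the payoff of a receiver of type $y$ who reports $y'$ and responds optimally to the recommendation. Let $\bar u_s(\mu)$ be the maximum of $\E F_s(t,t')$ over joint laws with both marginals equal to $p$. Let $\bar u_r(\mu)$ be the maximum of $\E F_r(y,y')$ over joint laws with both marginals equal to $q$. Both maxima are continuous in $(p,q,\mu)$.

\begin{definition}
A rule $\mu$ is \emph{quota-compatible} if $\bar u_s(\mu)\le u_s(\mu)$ and $\bar u_r(\mu)\le u_r(\mu)$.
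\end{definition}

In words, nobody gains from lies that preserve the frequencies of reports, even if the receiver may also disobey. By linear programming duality, the receiver's condition says that there are functions $f,f'$ with
$$f(y)+f'(y')\ge F_r(y,y')\ \text{ for all }y,y',\qquad \sum_y q(y)\big(f(y)+f'(y)\big)\le u_r(\mu).$$
The sender's condition has the same form. Since $F_r$ is a sum of maxima of linear functions of $\mu$, the quota-compatible rules form a polytope described by a linear system of polynomial size.

\subsection{Welfare and the Value of Mediation}

Let $w:T_s\times T_r\times A\to(0,\infty)$ be a welfare function, and let $w(\mu)$ be its expectation under $\mu$. Let $NE^w_\eps(\Gamma^n_d)$ and $NE^w_\eps(\Gamma^n_{CT})$ be the suprema of $w(\mu_\sigma)$ over the $\eps$-equilibria of the two games. Following~\cite{agt}, which treats $\eps=0$, the value of mediation is
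$$M^w_\eps(\Gamma^n)=\frac{NE^w_\eps(\Gamma^n_d)}{NE^w_\eps(\Gamma^n_{CT})}.$$
It is at least $1$, since a mediator can relay messages.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a two-sided information transmission game (so the types are independent and only the receiver acts). For a rule $\mu$, the following are equivalent.
\begin{itemize}
\item[(a)] $\mu$ is quota-compatible.
\item[(b)] For every $\eps>0$ there is an $n$ such that some profile of $\Gamma^n_d$ $\eps$-implements $\mu$.
\item[(c)] For every $\eps\in(0,1)$ and all sufficiently large $n$, some profile of $\Gamma^n_{CT}$ with $2\lceil 13/\eps\rceil^2+2$ rounds $\eps$-implements $\mu$.
\end{itemize}
\end{theorem}

In particular, (c) holds for the outcome of every mediated equilibrium, on one issue or on several.

\begin{corollary}\label{cor:value}
Let $W^*$ be the maximum of $w(\mu)$ over quota-compatible rules, which is the value of a linear program of polynomial size. Then
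$$\lim_{\eps\to0}\limsup_{n\to\infty}\big|NE^w_\eps(\Gamma^n_{CT})-W^*\big|=0
\qquad\text{and}\qquad
\lim_{\eps\to0}\limsup_{n\to\infty}M^w_\eps(\Gamma^n)=1.$$
\end{corollary}

The number of rounds in Theorem~\ref{thm:main} grows as $\eps$ shrinks. The next example shows that it has to.

\begin{example}\label{ex:graph}
Fix $\theta\in(0,1)$, and let $\ell=\lceil\log_2(4/\theta)\rceil$ and $D=\lceil2\ell/\theta\rceil$. Take a finite $D$-regular bipartite graph of girth greater than $2\ell+2$, with sides named $-1$ and $+1$. The sender's type $t$ is a uniformly random edge, and the receiver's type $y$ is a uniformly random side. The \emph{correct} vertex is the endpoint of $t$ on side $y$.

The receiver either chooses a vertex or bets on a set $E$ of at most $D$ edges. She gets $0$ for the correct vertex, $-1$ for any other vertex, and $\mathbf 1[t\in E]-|E|/D$ for a bet. The sender gets $0$ if she chooses an endpoint of $t$. He gets $1$ if she chooses a vertex whose distance to the nearer endpoint of $t$ is even and between $2$ and $\ell$. Otherwise he gets $-1$. Let $\Gamma_\theta$ be this game with payoffs rescaled from $[-1,1]$ to $[0,1]$, and let $\mu$ be the rule that selects the correct vertex.
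\end{example}

\begin{theorem}\label{thm:lower}
In Example~\ref{ex:graph}, $\mu$ is the outcome of an exact mediated equilibrium on a single issue. For all $n,K\ge1$, if a conversation with $K$ rounds $\eps$-implements $\mu$ in $\Gamma_\theta^n$, then
$$\eps\ge\frac{(1-\theta)^K}{48\,\ell K}.$$
\end{theorem}

For fixed $\theta$, no bounded number of rounds can make $\eps$ vanish. Taking $\theta=1/(2K)$ gives a game in which $\eps\ge1/(96K\lceil\log_2 8K\rceil)$. Hence a bound on the number of rounds that is valid for all games must be $\Omega(\eps^{-1}/\log\eps^{-1})$.

Finally, Theorem~\ref{thm:main} cannot be strengthened to exact equilibria. The obstruction is the three-action game of~\cite{agt}.

\begin{example}[\cite{agt}]\label{ex:cycle}
Let $T_s=A=\mathbb Z_3$, let $p$ be uniform, and let the receiver be uninformed. The sender gets $\mathbf 1[a=t]$ and the receiver gets $\mathbf 1[a=t+1]$. A mediator who recommends $t$ or $t+1$ with equal probability gives each player $1/2$ in equilibrium.
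\end{example}

\begin{proposition}\label{prop:exact}
In Example~\ref{ex:cycle}, for every $n$, every exact equilibrium of a conversation with a bounded number of rounds gives each player $1/3$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}

A mediator can relay a conversation, so (c) implies (b). We first show that (b) implies (a). The rest of the section constructs the conversation.

The construction has the following shape. The receiver hides each of her types in a \emph{query}, an array of possible types, and uses the same secret address throughout. The sender hides each of his types in a \emph{table}, a labeling of a fixed graph, and uses the same secret vertex throughout. The receiver then reveals her address one symbol at a time. After each symbol the sender narrows down his vertex, which settles the actions on one batch of issues. Frequency tests reduce the sender's problem to a finite game, which we bound by a potential function.

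\subsection{Necessity and a Reduction}

\begin{proposition}\label{prop:necessity}
If $\mu$ is the outcome of an $\eps$-equilibrium of $\Gamma^n_d$, then $\bar u_s(\mu)\le u_s(\mu)+\eps$ and $\bar u_r(\mu)\le u_r(\mu)+\eps$.
\end{proposition}

\begin{proof}
Fix a law of $(t,t')$ with both marginals $p$. The sender can draw $t_i'$ given $t_i$, independently across issues, and follow his strategy as if his types were $t'_1,\dots,t'_n$. The false types, the receiver's types and the actions then have their equilibrium joint law. Given $t_i'$, the type $t_i$ is independent of $(y_i,a_i)$. So the deviation pays $\E F_s(t,t')$.

The receiver can do the same with a law of $(y,y')$. She then replaces each prescribed action $a$ by the maximizer $a'$ in the definition of $F_r(y_i,y_i')$. This pays $\E F_r(y,y')$.
\end{proof}

By continuity, (b) implies (a). Corollary~\ref{cor:value} also follows once Theorem~\ref{thm:main} is proved. By Proposition~\ref{prop:necessity} and compactness, $\sup_n NE^w_\eps(\Gamma^n_d)\le W^*+o(1)$ as $\eps\to0$. By (c), $NE^w_\eps(\Gamma^n_{CT})\ge W^*-\eps\max w$ for large $n$.

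For a rule $\mu$, write
$$\nu(a\mid y)=\sum_tp(t)\mu(a\mid t,y),\qquad \beta(t\mid a,y)=\frac{p(t)\mu(a\mid t,y)}{\nu(a\mid y)}\quad\text{when }\nu(a\mid y)>0.$$
Taking $t'$ independent of $t$ in the definition of $\bar u_s$ gives
\begin{equation}\label{eq:babble}
\sum_{t,y,a}p(t)q(y)\nu(a\mid y)u_s(t,y,a)\le\bar u_s(\mu).
\end{equation}

\begin{proposition}\label{prop:core}
Let $1/\gamma\ge2$ be an integer. Suppose that $p$, $q$ and $\mu$ are rational and that $\mu(a\mid t,y)\ge\gamma\nu(a\mid y)$ for all $t,y,a$. For all large $n$ there is a profile with $2\gamma^{-2}+2$ rounds such that
\begin{itemize}
\item[(i)] its outcome is within $2\gamma$ of $\mu$;
\item[(ii)] no deviation gives the sender more than $\bar u_s(\mu)+6\gamma$;
\item[(iii)] no deviation gives the receiver more than $\bar u_r(\mu)+3\gamma$.
\end{itemize}
\end{proposition}

To see that this yields (a)$\Rightarrow$(c), let $\gamma=1/\lceil13/\eps\rceil$. Choose rational full-support priors $p',q'$ within $\gamma/2$ of $p,q$, and a rational rule $\mu'$. Take them so close to the originals that the law of $(t,y,a)$ moves by at most $\gamma$ and both quota conditions hold up to $\gamma$. Replace $\mu'$ by $(1-\gamma)\mu'+\gamma\nu'$, where $\nu'$ is computed from $p'$ and $\mu'$. This leaves $\nu'$ unchanged and moves each of $u_s,u_r,\bar u_s,\bar u_r$ by at most $\gamma$. The quota conditions now hold up to $3\gamma$, so Proposition~\ref{prop:core} gives an $11\gamma$-equilibrium for the priors $p',q'$.

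Under the true priors, each player privately replaces each type by a surrogate with law $p'$ or $q'$, changing it with probability at most $\gamma/2$. The players follow the profile using the surrogates. Given a player's surrogates, his or her true types are just private randomness. Under any strategies, payoffs evaluated at the true types and at the surrogates differ in expectation by at most $\gamma$. We obtain a $13\gamma$-equilibrium whose outcome is within $5\gamma$ of $\mu$.

It remains to prove Proposition~\ref{prop:core}. Fix its data, abbreviate $\bar u_s=\bar u_s(\mu)$, and set
$$B=\gamma^{-2},\qquad\delta=\gamma^3.$$

\subsection{A Finite Graph That Behaves Like a Tree}

Let $X$ be a finite set with $|X|\ge2$, and let $L\ge2$. An \emph{$(X,L)$-graph} is a finite connected bipartite graph whose vertices are \emph{keys} and \emph{cells}, with the following structure. Each cell has a \emph{class} in $[L]$, and each key has exactly one neighbor of each class. The edges at each cell are indexed bijectively by $X$; the index of the edge $vc$ is the \emph{position} of $v$ in $c$. For example, the keys can be the points of $X^L$ and the cells the axis-parallel lines. A finite connected cover of an $(X,L)$-graph is again an $(X,L)$-graph.

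A \emph{record} $x$ over $X$ consists of a label $x(z)\in T_s$ for each $z\in X$, possibly with further data. A \emph{record law} is a rational distribution on a finite set of records under which every label has law $p$. It is \emph{mixing} if
$$\Pr[x(z)=t,\ x(z')=t']\ge\gamma\,p(t)p(t')\qquad\text{for all }z\ne z'\text{ and all }t,t'.$$

Given record laws $P_1,\dots,P_L$, we want to assign a label $\omega(v)\in T_s$ to each key and a record $\omega_c$ to each cell. A \emph{fresh} value is a sample from $p$ for a key, and from $P_j$ for a cell of class $j$. On a subtree of the graph, the \emph{tree law} is defined as follows. Give the root a fresh value and move outward. When crossing an edge $vc$ of position $z$, give the new vertex a fresh value with probability $\delta$. Otherwise give it a fresh value conditioned on $\omega_c(z)=\omega(v)$. Both directions of crossing produce the same joint law on an edge, so the tree law does not depend on the root.

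If the $P_j$ are mixing, the transition kernel between the labels of two distinct keys preserves $p$ and dominates $\gamma p$. This is because the path between them crosses a cell through two distinct positions, and every other step preserves $p$. Any such kernel $Q$ satisfies
\begin{equation}\label{eq:contract}
\|\pi Q-p\|\le(1-\gamma)\|\pi-p\|\qquad\text{for all }\pi\in\Delta(T_s).
\end{equation}

\begin{lemma}\label{lem:graph}
Fix $X$, $L$, an integer $R\ge1$, and a finite family of record laws over $X$. There is an $(X,L)$-graph $H$ of girth greater than $2R+2$ with the following property. For any $P_1,\dots,P_L$ in the family, there is a random assignment $\omega$ on $H$, with rational probabilities, such that
\begin{itemize}
\item[(a)] on every ball of radius $R$, $\omega$ has the tree law;
\item[(b)] the joint law of the values at two vertices at distance at least $R$ is a mixture that puts weight at least $1-(1-\delta)^R$ on the product of their marginals.
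\end{itemize}
\end{lemma}

\begin{proof}
We take three covers in succession. None depends on the choice of $P_1,\dots,P_L$.

\emph{Step 1: large girth.} Every finite connected graph has finite connected covers of arbitrarily large girth, because free groups are residually finite. Let $G_0$ be an $(X,L)$-graph of girth greater than $2R+2$.

\emph{Step 2: the local law.} Let $N$ be a common denominator for $p$ and the laws in the family. There are finitely many homomorphisms from the fundamental group of $G_0$ to the symmetric group on $[N]$. Let $G_1$ be the finite cover corresponding to the intersection of their kernels.

Choose maps $\tau$ and $x_j$ on $[N]$ that send the uniform distribution to $p$ and to $P_j$. Consider an edge $vc$ of $G_0$, of position $z$, where $c$ has class $j$. Choose a permutation $\phi_{vc}$ of $[N]$ uniformly among those with
$$x_j(\phi_{vc}(o))(z)=\tau(o)\qquad\text{for all }o\in[N].$$
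Such permutations exist because both labels have law $p$. Make these choices independently for all edges, and lift them to $G_1$.

By the choice of $G_1$, the product of the permutations along any closed walk of $G_1$ is the identity, where inverses are used on reversed edges. So there are exactly $N$ maps $o$ from the vertices of $G_1$ to $[N]$ with $o(c)=\phi_{vc}(o(v))$ on every edge, and each is determined by its value at any one vertex. Pick one uniformly. Give each key $v$ the label $\tau(o(v))$ and each cell $c$ of class $j$ the record $x_j(o(c))$.

A ball of radius $R$ in $G_1$ maps injectively to $G_0$. Its edge permutations are therefore independent of each other and of the uniform value of $o$ at its center. On crossing an edge outward, $o$ is uniform among the points with the matching label. Thus the ball has the tree law with $\delta$ replaced by $0$.

\emph{Step 3: independence at long range.} Fix a vertex $g_0$ of $G_1$. Consider the pairs $(g,F)$, where $g$ is a vertex of $G_1$ and $F$ is a set of edges whose odd-degree vertices are $\{g_0\}\triangle\{g\}$. Join $(g,F)$ to $(g',F\triangle\{gg'\})$ for each edge $gg'$. Let $H$ be the component of $(g_0,\emptyset)$. This is the $\mathbb Z_2$-homology cover of $G_1$ used in~\cite{ags}.

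Form a random set $C$ by including each edge of $G_1$ independently with probability $\delta$. For each subset of $C$, take an independent copy of the assignment from Step 2. Give $(g,F)$ the value of $g$ in the copy indexed by $F\cap C$. Two vertices $(g,F)$ and $(g',F')$ use the same copy exactly when $C$ misses $F\triangle F'$.

A ball of radius $R$ in $H$ maps injectively to $G_1$. For two of its vertices, $F\triangle F'$ is the image of the path joining them in the ball. So the edges of the ball are cut independently with probability $\delta$, and the resulting components use independent copies. This proves (a).

Suppose that $|F\triangle F'|<R$. Then $F\triangle F'$ is a forest whose odd-degree vertices are $\{g\}\triangle\{g'\}$, so it is a path from $g$ to $g'$, possibly empty. It lifts to a path of length less than $R$ between the two vertices of $H$. Hence vertices at distance at least $R$ have $|F\triangle F'|\ge R$, and they use different copies with probability at least $1-(1-\delta)^R$. This proves (b).
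\end{proof}

The assignment $\omega$ is itself a record over the set of keys, with the cell records as further data. If the $P_j$ are mixing and $(1-\delta)^R\le1/2$, then its law is a mixing record law. For nearby keys this follows from (a), and for distant keys from (b) and $\gamma\le1/2$. The construction can therefore be iterated.

We need two more lemmas. The first finds a simple pattern in any large set of cells.

\begin{lemma}\label{lem:pattern}
In an $(X,L)$-graph of girth greater than $2R+2$, any set of $4m^3|X|$ cells contains $m$ cells $c_1,\dots,c_m$ in one of the following configurations.
\begin{itemize}
\item \textbf{Far:} their pairwise distances are at least $R$.
\item \textbf{Star:} they are all adjacent to one key $v$.
\item \textbf{Branch:} they lie in a ball of radius $R$, rooted at its center. Each $c_i$ has a grandparent cell $c_i'$ and a great-grandparent key $v_i$. For $h<i$, neither $c_h$ nor $v_h$ lies in the subtree rooted at $c_i'$.
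\end{itemize}
\end{lemma}

\begin{proof}
Suppose that the first two configurations do not occur. A maximal subset with pairwise distances at least $R$ has fewer than $m$ members. So some ball of radius $R$ centered at a cell contains at least $4m^2|X|$ of the given cells, and at least $3m^2|X|$ of them are not the center. Each cell is the grandparent of fewer than $m|X|$ given cells. There are therefore at least $3m$ distinct grandparents, and at least $2m$ of them are not the center.

Cells have even depth, so $m$ of these grandparents have the same depth modulo $4$. List them as $c_1',\dots,c'_m$ in order of depth, and choose a given grandchild $c_i$ of each. For $h<i$, the key $v_h$ has smaller depth than $c_i'$. The cell $c_h$ either has smaller depth than $c_i'$, or descends from a different cell of the same depth as $c_i'$.
\end{proof}

The second says that one random variable with few values cannot be informative about many nearly uncorrelated prediction errors.

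\begin{lemma}\label{lem:bessel}
Let $Y_1,\dots,Y_m$ take values in a finite set $\mathcal Y$, let $\pi_1,\dots,\pi_m$ be random distributions on $\mathcal Y$, and put $Z_i(x)=\mathbf 1[Y_i=x]-\pi_i(x)$. Let $\rho$ be a finite random variable such that $|\E[Z_h(x)Z_i(x)\mid\rho]|\le1/m$ for all $x$ and all $h\ne i$. Then every random variable $\xi$ with values in a finite set $\Xi$ satisfies
$$\frac1m\sum_{i=1}^m\E\big\|\law(Y_i\mid\xi,\rho)-\E[\pi_i\mid\xi,\rho]\big\|\le\frac{|\Xi|\,|\mathcal Y|}{\sqrt m}.$$
\end{lemma}

\begin{proof}
Condition on $\rho$, and fix $x\in\mathcal Y$ and $\xi_0\in\Xi$. For suitable signs $s_i$, the Cauchy--Schwarz inequality gives
$$\sum_i\big|\E[Z_i(x)\mathbf 1_{\xi=\xi_0}]\big|=\E\Big[\mathbf 1_{\xi=\xi_0}\sum_is_iZ_i(x)\Big]\le\Big(\E\Big(\sum_is_iZ_i(x)\Big)^2\Big)^{1/2}\le\sqrt{2m}.$$
Sum over $x$ and $\xi_0$, divide by $2m$, and average over $\rho$.
\end{proof}

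\subsection{Queries and Tables}

There will be $B$ batches of issues. We build graphs $H_1,\dots,H_B$, where $H_k$ is a $(V_{k-1},L_k)$-graph with key set $V_k$. We start from a set $V_0$ of size $d=|T_s|/\gamma^2$. The conversation runs from level $B$ down to level $1$, and batch $b$ is settled at level $b$.

For each batch $b$ and each level $k\in\{b-1,\dots,B\}$, we define queries $\rho$ and a mixing record law $P_{b,k}(\cdot\mid\rho)$ over $V_k$. Its samples are called tables.
\begin{itemize}
\item At level $b-1$, a query is a type $y\in T_r$. A table consists of an action $a\sim\nu(\cdot\mid y)$ and, given $a$, independent labels with law $\beta(\cdot\mid a,y)$ on $V_{b-1}$. Each label has law $p$. The law is mixing because $\beta(\cdot\mid a,y)\ge\gamma p$. Given that a particular label equals $t$, the action has law $\mu(\cdot\mid t,y)$.
\item At level $k\ge b$, a query is a tuple $\rho=(\rho_1,\dots,\rho_{L_k})$ of queries of level $k-1$. A table is the assignment on $H_k$ that Lemma~\ref{lem:graph} provides for $P_j=P_{b,k-1}(\cdot\mid\rho_j)$.
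\end{itemize}
A query of level $k$ for batch $b$ is thus an array of receiver types indexed by $[L_k]\times\dots\times[L_b]$. A \emph{random query} has independent entries with law $q$.

We now specify $H_k$. Suppose that $V_{k-1}$ and the finitely many laws $P_{b,k-1}(\cdot\mid\rho)$ with $b\le k$ are known. Let $J$ bound the number of possible tables of level $k-1$ for each of these batches. Choose $m\ge2$, then $L_k$, then $R$, so that
\begin{equation}\label{eq:parameters}
\frac{k|T_s|J+|T_s|^2|T_r|}{\sqrt m}\le\delta,\qquad L_k=\frac{4m^3|V_{k-1}|}{\delta},\qquad(1-\delta)^R\le\frac1m.
\end{equation}
Let $H_k$ be the graph that Lemma~\ref{lem:graph} provides for this family of laws. None of these objects depends on $n$.

\subsection{The Descent Game}

The following game describes the sender's options after he has announced his tables. A \emph{state of level $k$} specifies, for each batch $b\le k$, a joint law of $(\xi,\rho,\omega)$. Here $\xi\sim p$, $\rho$ is a random query of level $k$, and $\omega$ has law $P_{b,k}(\cdot\mid\rho)$ given $\rho$. The variable $\xi$ stands for the true type. Its dependence on $(\rho,\omega)$ is arbitrary.

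At level $k$, chance draws $j$ uniformly from $[L_k]$, and the sender then chooses a cell $c$ of class $j$ in $H_k$. For batch $k$, the record $\omega_c$ contains an action $a(\omega_c)$. The sender collects
$$g(c)=\E\,u_s\big(\xi,\rho_j,a(\omega_c)\big),$$
computed under the law of batch $k$. The next state consists of the laws of $(\xi,\rho_j,\omega_c)$ for the batches $b<k$. By Lemma~\ref{lem:graph}(a), it is a state of level $k-1$.

The \emph{potential} of a state of level $k\ge1$ is
$$\Phi=\max_{b\le k}\ \max_{v\in V_k}\ \E\big\|\law(\omega(v)\mid\xi,\rho)-p\big\|\in[0,1],$$
where the expectation uses the law of batch $b$. At level $0$ the potential is $0$. It measures how strongly any remaining key is tied to the true types. Write $\Phi(c)$ for the potential after the move $c$.

\begin{lemma}\label{lem:step}
In every state of level $k$, every cell $c$ satisfies $\Phi(c)\le\Phi+\delta$. Moreover, for all but a $\delta$ fraction of the classes $j$, every cell $c$ of class $j$ satisfies
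\begin{equation}\label{eq:step}
g(c)+\frac{\Phi(c)}{\gamma}\le\bar u_s+\frac{\Phi+3\delta}{\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
By convexity, conditioning on all of $\rho$ in place of $\rho_j$ can only increase the distances that define $\Phi(c)$. Hence
\begin{equation}\label{eq:jensen}
\Phi(c)\le\max_{b<k}\ \max_{z\in V_{k-1}}\E\big\|\law(\omega_c(z)\mid\xi,\rho)-p\big\|,
\end{equation}
where an empty maximum is $0$. The label $\omega_c(z)$ differs from the label of the key in position $z$ with probability at most $\delta$. This gives the first claim.

Suppose that the second claim fails. Then there are $\delta L_k=4m^3|V_{k-1}|$ cells of distinct classes that violate \eqref{eq:step}. Take $c_1,\dots,c_m$ among them as in Lemma~\ref{lem:pattern}, with classes $j_1,\dots,j_m$. For each batch, define a prediction of $\omega_{c_i}$ by
$$\pi_i=\begin{cases}
\law(\omega_{c_i}\mid\rho)&\text{in the far case,}\\
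\law(\omega_{c_i}\mid\rho,\omega(v))&\text{in the star case,}\\
\law(\omega_{c_i}\mid\rho,\omega(v_i))&\text{in the branch case.}
\end{cases}$$

The hypothesis of Lemma~\ref{lem:bessel} holds with $Y_i=\omega_{c_i}$. In the far case it follows from Lemma~\ref{lem:graph}(b). In the star case the records are independent given $\rho$ and $\omega(v)$. In the branch case, $Z_i$ has mean zero given $\rho$ and all values in the ball outside the subtree rooted at $c_i'$, and these determine $Z_h$ for $h<i$.

Apply Lemma~\ref{lem:bessel} to each of the $k$ batches. Apply it once more, in batch $k$ and with no conditioning variable, to the independent variables $\rho_{j_1},\dots,\rho_{j_m}$ with prediction $q$. In this last application, the role of $\xi$ is played by $\xi^*=(\xi,\omega(v))$ in the star case and by $\xi^*=\xi$ otherwise. Add the resulting inequalities. By \eqref{eq:parameters}, there is an index $i$ for which, writing $c=c_i$ and $j=j_i$,
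\begin{align}
\E\big\|\law(\omega_c\mid\xi,\rho)-\E[\pi_i\mid\xi,\rho]\big\|&\le\delta\quad\text{in every batch }b\le k,\label{eq:predict}\\
\E\big\|\law(\rho_j\mid\xi^*)-q\big\|&\le\delta\quad\text{in batch }k.\label{eq:fresh}
\end{align}
Thus, at a cost of $\delta$, we may evaluate $g(c)$ as if $\omega_c$ were drawn from $\pi_i$. At a further cost of $\delta$, we may treat $\rho_j$ as independent of $\xi^*$ in the expectation of any $[0,1]$-valued function of these two variables. We show that $c$ satisfies \eqref{eq:step}, which is a contradiction.
\begin{itemize}
\item \textbf{Far case.} The predicted action has law $\nu(\cdot\mid\rho_j)$. By \eqref{eq:babble}, $g(c)\le\bar u_s+2\delta$. Together with $\Phi(c)\le\Phi+\delta$, this gives \eqref{eq:step}.

\item \textbf{Star case.} The predicted action has law $(1-\delta)\mu(\cdot\mid\omega(v),\rho_j)+\delta\nu(\cdot\mid\rho_j)$. Both $\xi$ and $\omega(v)$ have law $p$, so
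$$g(c)\le(1-\delta)\,\E F_s(\xi,\omega(v))+\delta\bar u_s+2\delta\le\bar u_s+2\delta.$$
Again \eqref{eq:step} follows.

\item \textbf{Branch case.} The distribution $\E[\pi_i\mid\xi,\rho]$ is obtained by applying a kernel, which depends only on $\rho$, to $\law(\omega(v_i)\mid\xi,\rho)$. In batch $k$, replacing this input by $p$ costs at most $\Phi$ and makes the law of the action $\nu(\cdot\mid\rho_j)$. Hence
$$g(c)\le\bar u_s+\Phi+2\delta.$$
In a batch $b<k$, consider the kernel from $\omega(v_i)$ to a label $\omega_c(z)$. It passes through the parent of $c$, which is a key different from $v_i$, and its last step preserves $p$. So it satisfies \eqref{eq:contract}. By \eqref{eq:jensen} and \eqref{eq:predict},
$$\Phi(c)\le(1-\gamma)\Phi+\delta.$$
The last two displays give \eqref{eq:step}.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:descent}
From any state of level $B$, under any strategy, the expected average of the sender's $B$ payoffs is at most $\bar u_s+5\gamma$.
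\end{proposition}

\begin{proof}
In an exceptional class, \eqref{eq:step} fails by at most $1$, since $g(c)\le1$ and $\Phi(c)\le\Phi+\delta$. So at every level
$$\E\big[g(c)+\Phi(c)/\gamma\big]\le\bar u_s+(\Phi+4\delta)/\gamma.$$
Summing over the levels, the expected total is at most $B(\bar u_s+4\delta/\gamma)+1/\gamma$. Dividing by $B$ gives $\bar u_s+4\gamma^2+\gamma$.
\end{proof}

\subsection{The Conversation}

Split the issues into $B$ batches whose sizes differ by at most one. The players proceed as follows.
\begin{enumerate}
\item The receiver privately draws a uniform address $(j_B,\dots,j_1)$. For each issue $i$ in batch $b$, she sends a query $\rho^i$ of level $B$. Its entry at $(j_B,\dots,j_b)$ is $y_i$, and its other entries are independent samples from $q$.

\item The sender checks that, in each batch, the empirical law of the queries is within $n^{-1/4}$ of the law of a random query. If not, he stays silent for good. Otherwise he privately draws a uniform key $v_B\in V_B$. For each issue $i$ in batch $b$, he sends a table $\omega^i$ drawn from $P_{b,B}(\cdot\mid\rho^i)$ conditioned on $\omega^i(v_B)=t_i$.

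\item The receiver checks that, in each batch, the empirical law of the pairs $(\rho^i,\omega^i)$ is within $n^{-1/4}$ of the law of a random query and its table. If not, she ignores all further messages and draws each $a_i$ independently from $\nu(\cdot\mid y_i)$.

\item For $k=B,\dots,1$, the receiver announces $j_k$. The sender replies with the cell $c_k$ of class $j_k$ adjacent to $v_k$ in $H_k$. He privately sets $v_{k-1}$ to the position of $v_k$ in $c_k$.

\item For an issue $i$ in batch $b$, the receiver takes the record of $\omega^i$ at $c_B$, then the record of that table at $c_{B-1}$, and so on down to $c_b$. She plays the action contained in the last record.
\end{enumerate}
A missing or malformed message in the first two rounds counts as a failed check. In step 4 it is replaced by a fixed legal message. There are $2B+2$ rounds.

We call a sequence $(j_B,c_B,\dots,j_1,c_1)$ a \emph{play}. The number of plays does not depend on $n$. Exactly $d$ keys in $V_B$ are consistent with a given play, one for each value of $v_0$.

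The two secrets are perfectly hidden by the first two messages. If the receiver follows the protocol, her queries are independent random queries whatever her address is. If the sender follows it, then given the queries and the receiver's private information, the tables are independent with laws $P_{b,B}(\cdot\mid\rho^i)$ whatever his key is. The second statement uses the independence of the two players' types and the fact that every label has law $p$.

Below, $o(1)$ refers to $n\to\infty$ and is uniform over deviations. We use the elementary fact that if the two marginals of a joint law are within $\eta$ of given laws, then it is within $2\eta$ of a joint law with exactly those marginals.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
(i) Under the protocol both checks succeed with probability $1-o(1)$. Ignore the checks, condition on the address and the key, and consider an issue in batch $b$. Let $t_i'$ be the label in position $v_{b-1}$ of the last record. The triple $(t_i',y_i,a_i)$ has exactly the law defined by $\mu$. The label changes with probability at most $\delta$ at each level, so $\Pr[t_i\ne t_i']\le B\delta=\gamma$.

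(ii) Let the sender deviate. The average of his payoffs from the fallback actions of step 3 converges in probability to the left side of \eqref{eq:babble}. So, however he decides when to fail the check, failing pays at most $\bar u_s$, up to an expected error of $o(1)$.

Suppose that he passes it, and condition on his information at that point. With probability $1-o(1)$, the empirical law of his types in every batch is within $n^{-1/4}$ of $p$. In that case the empirical laws of $(t_i,\rho^i,\omega^i)$ in the $B$ batches are within $2n^{-1/4}$ of a state of level $B$. The address is still uniform, and $y_i$ is the entry of $\rho^i$ at that address. For every play, his payoff is therefore within $o(1)$ of his average payoff in the descent game from that state. Proposition~\ref{prop:descent} bounds its expectation by $\bar u_s+5\gamma+o(1)$.

(iii) Let the receiver deviate, and condition on her types, her randomness and her queries. With probability $1-o(1)$, the empirical law of her types in every batch is within $n^{-1/4}$ of $q$. Assume this. If her queries fail the check, she learns nothing and gets at most $\frac1n\sum_iF_r(y_i,y_i)\le\bar u_r(\mu)+o(1)$.

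Suppose that they pass. Given the tables and the play $\kappa$, the key is uniform on the set $V(\kappa)$ of the $d$ keys consistent with $\kappa$. This holds even if she chose the $j_k$ adaptively, because the sender's replies reveal exactly that $v_B\in V(\kappa)$. Her conditional payoff is at most $\frac1n\sum_if_i(\kappa)$, where
$$f_i(\kappa)=\max_{a'\in A}\frac1d\sum_{v\in V(\kappa)}u_r(\omega^i(v),y_i,a').$$

Fix $\kappa$, and let the tables be random. Let $y_i'$ be the entry of $\rho^i$ that $\kappa$ selects, and let $a$ be the action in the last record for issue $i$. The keys in $V(\kappa)$ occupy $d$ distinct positions in that record. Given $a$, the labels in these positions are independent with law $\beta(\cdot\mid a,y_i')$. Their empirical law is at expected distance at most $\sqrt{|T_s|/d}=\gamma$ from $\beta(\cdot\mid a,y_i')$. Each of them differs from the corresponding $\omega^i(v)$ with probability at most $\gamma$. Hence
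$$\E f_i(\kappa)\le F_r(y_i,y_i')+2\gamma.$$
Both marginals of the empirical law of $(y_i,y_i')$ are within $o(1)$ of $q$. So $\frac1n\sum_i\E f_i(\kappa)\le\bar u_r(\mu)+2\gamma+o(1)$.

For fixed $\kappa$, the variables $f_i(\kappa)$ are independent and bounded. There are boundedly many plays, so the same bound holds for $\E\max_\kappa\frac1n\sum_if_i(\kappa)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:lower}}

The proof has two parts. First, by the end of the conversation the sender must have learned the receiver's types. Second, if he learns much in one round, he can exploit it by repeatedly resampling his own type. We use the payoffs in $[-1,1]$ and prove the bound with $24$ in place of $48$. Rescaling the payoffs accounts for the factor $2$. Notation introduced in this section is local to it.

By the girth assumption, the vertices within distance $\ell$ of an edge induce a tree. We first check that $\mu$ is a mediated equilibrium outcome. A sender who reports an edge gets the average of his payoffs at its two endpoints. If one endpoint pays $1$, the other is at odd distance from his true edge and pays $-1$. So no report pays more than $0$. The receiver, whatever she reports, ends up with a uniform belief over $D$ edges, and no action pays her more than $0$. Truthful and obedient play gives both players $0$.

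Fix a conversation with $K$ rounds that $\eps$-implements $\mu$. Throughout, $i$ is a uniformly random issue, and all probabilities include the choice of $i$. The action is incorrect with probability at most $\eps$. Hence both payoffs are at most $\eps$, and no deviation pays more than $2\eps$.

Let $X$ consist of the sender's types and private randomness, and let $Y$ be the same for the receiver. We call these their \emph{states}. The transcript is a function $\Pi(X,Y)$. The pairs of states consistent with any partial transcript form a product set, so $X$ and $Y$ are independent given that partial transcript. Let $h_m$ be the transcript of the first $m$ rounds, and put
$$U_m=\E\big[1-\E[y_i\mid h_m,i]^2\big].$$
Then $U_0=1$. Two independent samples of $y_i$ given $h_m$ differ with probability $U_m/2$.

Define an error $\eta_i(\Pi,Y)$ as follows. If $a_i$ is a vertex on side $y_i$, it is the distance between $\law(t_i\mid\Pi)$ and the uniform law on the edges at $a_i$. Otherwise it is $1$.

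\begin{lemma}\label{lem:end}
$\E\eta_i\le3\eps$ and $U_K\le24\eps$.
\end{lemma}

\begin{proof}
Let $\pi=\law(t_i\mid\Pi)$, which is also the receiver's belief. If $a_i$ is a vertex on side $y_i$, then
$$\eta_i=\sum_{e\ni a_i}\big(\pi(e)-1/D\big)^++\sum_{e\not\ni a_i}\pi(e).$$
The first sum is the expected payoff of a bet. She can make these bets on all such issues and bet on the empty set elsewhere, so the first sum contributes at most $2\eps$. The second sum, together with the case in which $a_i$ is not a vertex on side $y_i$, contributes the probability of an incorrect action. This gives the first bound.

Let $Y'$ be an independent copy of $Y$ given $\Pi$. Vertices on opposite sides share at most one edge. So if $Y$ and $Y'$ have different types on issue $i$, then $\eta_i(\Pi,Y)+\eta_i(\Pi,Y')\ge1/2$. By Markov's inequality, $U_K/2\le12\eps$.
\end{proof}

\begin{lemma}\label{lem:slow}
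For $1\le m\le K$, we have $U_m\ge(1-\theta)U_{m-1}-12\ell\eps$.
\end{lemma}

\begin{proof}
The sender follows his strategy through round $m$, with state $X_0$. He then privately samples receiver states: $Y_1$ from $\law(Y\mid h_m)$, and $Y_2,\dots,Y_\ell$ independently from $\law(Y\mid h_{m-1})$. For $k=1,\dots,\ell$ he computes $\Pi_k=\Pi(X_{k-1},Y_k)$ and samples $X_k$ from $\law(X\mid\Pi_k)$. He finishes the real conversation as if his state were $X_\ell$. Write $Y_{\ell+1}$ for the real receiver's state.

Let $h^-$ consist of $h_{m-1}$ and the sender's message in round $m$. Every $\Pi_k$ extends $h^-$, and the same sender states are consistent with $h^-$ and with $h_m$. So the real transcript is $\Pi_{\ell+1}=\Pi(X_\ell,Y_{\ell+1})$.

Condition on $h^-$ and on all the $Y_k$. Then $X_0$ has law $\law(X\mid h^-)$. Each step resamples within a block of the partition defined by $\Pi(\cdot,Y_k)$, and so preserves this law. Also, given $h^-$, each $Y_k$ has law $\law(Y\mid h^-)$. It follows that each pair $(X_{k-1},Y_k)$, and each pair $(X_k,Y_k)$, has the original law of $(X,Y)$.

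On issue $i$, let $e^k$ be the edge of $X_k$, let $y^k$ be the side of $Y_k$, and let $a^k$ be the action of $Y_k$ after $\Pi_k$. Call $k\in[\ell]$ a \emph{turn} if $y^k\ne y^{k+1}$. Consecutive receiver states are independent given $h_{m-1}$, so each $k$ is a turn with probability $U_{m-1}/2$. We exclude two events.
\begin{itemize}
\item Some $a^k$ is not the endpoint on side $y^k$ of $e^{k-1}$, or, for $k\le\ell$, of $e^k$. This has probability at most $(2\ell+1)\eps$.
\item At some turn $k$, the edge $e^k$ equals the edge at the previous turn, or equals $e^0$ if $k$ is the first turn. Given all receiver states and $X_0,\dots,X_{k-1}$, the probability that $e^k$ is a specified edge is at most $1/D+\eta_i(\Pi_k,Y_k)$. So this event has probability at most $\ell U_{m-1}/(2D)+3\ell\eps$.
\end{itemize}

Outside these events, the sequence $a^1,\dots,a^{\ell+1}$ starts at an endpoint of the true edge $e^0$. It crosses one edge at each turn, stays put otherwise, and never moves back toward $e^0$ or across it. The real action $a^{\ell+1}$ is therefore at distance $N$ from $e^0$, where $N\le\ell$ is the number of turns. The sender's payoff on the issue is
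$$(-1)^N-\mathbf 1[N=0]=y^1y^{\ell+1}-\mathbf 1[N=0].$$
On the excluded events his payoff falls short of this expression by at most $2$.

The states $Y_1$ and $Y_{\ell+1}$ are independent and identically distributed given $h_m$, so $\E[y^1y^{\ell+1}]=1-U_m$. Given $h_{m-1}$ and $i$, the signs $y^2,\dots,y^{\ell+1}$ are independent with a common mean $M$. They are all equal with probability
$$2^{1-\ell}\sum_{k\text{ even}}\binom{\ell}{k}M^k\le2^{1-\ell}+(1-2^{1-\ell})M^2.$$
Thus $\Pr[N=0]\le1-(1-2^{1-\ell})U_{m-1}$. The deviation pays at least
$$\big(1-2^{1-\ell}-\ell/D\big)U_{m-1}-U_m-(10\ell+2)\eps,$$
and it pays at most $2\eps$. The lemma follows from $2^{1-\ell}+\ell/D\le\theta$ and $\ell\ge2$.
\end{proof}

By the two lemmas, $24\eps\ge U_K\ge(1-\theta)^K-12\ell K\eps$. Since $\ell K\ge2$, this gives $\eps\ge(1-\theta)^K/(24\ell K)$, as required.

\section{Proof of Proposition~\ref{prop:exact}}

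Fix an exact equilibrium, and let $\alpha_i=\Pr[a_i=t_i]$ and $\alpha_i'=\Pr[a_i=t_i+1]$. The receiver can add $1$ to $a_i$, so $\alpha_i'\ge\alpha_i$. For any $z\in\{0,1\}^n$, the sender can act as if his type vector were $t-z$. This replaces $\alpha_i$ by $\alpha_i'$ in his payoff wherever $z_i=1$. Hence $\alpha_i=\alpha_i'$, and all these deviations are best responses. This has two consequences.
\begin{itemize}
\item[(A)] For all $x\in\mathbb Z_3^n$ and $z\in\{0,1\}^n$, acting as type $x$ is optimal for type $x+z$.
\item[(B)] After every transcript of positive probability, both $a_i$ and $a_i+1$ are optimal, so at least two values of $t_i$ remain possible. The same is then true after every partial transcript of positive probability.
\end{itemize}

Split each round into the sender's message followed by the receiver's. We show by backward induction that, given any partial transcript of positive probability, each $a_i$ is independent of the sender's type vector. This holds for complete transcripts. The induction step over a message of the receiver is immediate, since that message is independent of his type given the past.

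Consider a move of the sender after a history $h$, and two messages $m,m'$ that he sends with positive probability. Put
$$f_i(a)=\Pr[a_i=a\mid h,m]-\Pr[a_i=a\mid h,m'].$$
Let $x$ be a type vector that is possible after $(h,m)$, and let $x'$ be one that is possible after $(h,m')$. By (A), type $x+z$ has an optimal strategy that reaches $h$ and sends $m$ with positive probability. He could instead send $m'$ and continue as $x'$ does. By the induction hypothesis, $\sum_if_i(x_i+z_i)\ge0$ for all $z$. Symmetrically, $\sum_if_i(x_i'+z_i)\le0$ for all $z$. Therefore
$$\sum_i\min\{f_i(x_i),f_i(x_i+1)\}\ \ge\ 0\ \ge\ \sum_i\max\{f_i(x_i'),f_i(x_i'+1)\}.$$

Any two pairs in $\mathbb Z_3$ intersect, so each minimum on the left is at most the corresponding maximum on the right. They must then be equal, for every $i$ and every choice of $x$ and $x'$. By (B), the pairs $\{x_i,x_i+1\}$ cover $\mathbb Z_3$ as $x$ varies, and so do the pairs $\{x'_i,x'_i+1\}$. Hence $\min f_i=\max f_i$. The values of $f_i$ sum to zero, so $f_i=0$. This completes the induction.

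At the empty transcript we conclude that $a_i$ is independent of $t_i$, so each player gets $1/3$.

\section{Notes on the Assumptions}

The restriction to one decision maker cannot be removed. Suppose that both players act and neither has private information. Given the transcript, their actions on each issue are independent. In an $\eps$-equilibrium, each player's average gain from switching to best responses is at most $\eps$. So all limit outcomes are mixtures of Nash equilibria, whatever the number of issues. A mediator, in contrast, implements every correlated equilibrium.

Independence of the two players' types is what keeps the address and the key secret. With correlated types, a player could identify the true entry of a short list by comparing the entries with his or her own types. We do not know whether long cheap talk still matches the mediator for every correlated prior.

\section{Conclusion and Further Work}

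For two players with independent types and one decision maker, long cheap talk on many independent issues approximately implements everything that a mediator can. The limit outcomes are described by a linear program. The length of the conversation matters: in the worst case it must grow polynomially with $1/\eps$, regardless of the number of issues.

Three questions remain. The worst-case number of rounds lies between order $\eps^{-1}/\log\eps^{-1}$ and order $\eps^{-2}$, and its exact order is open. Our graphs grow at least exponentially from one level to the next, so the construction gives no practical bound on the number of issues. Finally, Proposition~\ref{prop:exact} relies on exact indifferences, and we do not know whether exact equilibria suffice for generic payoffs when both players are informed.

\end{document}
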